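# The Round Complexity of Constraint Reduction over Low-Dimensional Constraint Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constraint-reduced methods solve a linear program while inspecting few of its constraints at a time. We study programs whose constraints, apart from some that are known in advance, fall into $N$ families, each acting on a known $k$-dimensional image of the variable. A method queries the families in rounds, for instance for their constraints of smallest slack, and computation between rounds is free. We assume fixed $k$, a strictly feasible starting point, conditioning at most $N$, and accuracy $1/N$. With $N$ queries per round, we show that the worst-case number of rounds required lies between $N^{1/2-3/(k+2)-o(1)}$ and $\mathcal O(N^{1/2-1/(8k+2)}\log N)$.

Thus, as a count of rounds, the square-root bound of interior-point methods can be beaten in every fixed dimension, but the gain in the exponent is only of order $1/k$. The lower bound holds for randomized methods, even if they can optimize exactly over each family. Its exponent still tends to $1/2$ as $k$ grows when any fixed polynomial number of queries per round is allowed. For $k=2$, polylogarithmically many rounds suffice.

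## 1 Introduction

We study linear programs of the form

$$\max\ b^{\mathrm T}y\quad\text{s.t.}\quad y\in Y,\qquad A_j^{\mathrm T}y\in K_j,\quad j=1,\dots,N, \tag{1}$$

where $Y\subset\mathbb R^m$ is a known polytope and $A_j$ is a known $m\times k$ matrix. Each $K_j\subset\mathbb R^k$ is a polytope described by a long list of inequalities, which we call the $j$th *family*. The dimension $k$ is small and $N$ is large. A constraint-reduced method does not read the lists in full. It alternates between fetching a few constraints and computing with those it has. We call each fetch a *round*, and ask how many rounds are needed.

The question is prompted by an experiment of Winternitz, Nicholls, Tits and O'Leary [WNTO10, §5.3]. In their Chebyshev approximation problem the constraints vary smoothly with their index, so a short stretch of them has nearly low rank. Keeping only the globally most active constraints, their method took 947 iterations. With a smaller working set that included a coarse grid and the *local* minimizers of the slack, it took 41, against 31 without reduction. They leave the design of selection rules largely open, and recall the suggestion, drawn from [dHRT94], that reduction might lower the iteration count as well as the cost per iteration.

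Problem (1) idealizes that situation. It is also the setting of Dantzig–Wolfe decomposition [DW60] and multicut methods [BL88]. Since each family is low-dimensional and all are probed at once, one might hope that a good selection rule makes the number of rounds almost independent of $N$.

Earlier bounds do not decide this. The analyses in [TAW06, WNTO10] prove convergence without a complexity bound. Dong *et al.* [DJL+22] showed that a nearly linear number of oracle calls suffices for decomposable convex problems, but their calls are sequential. Lee and Sidford [LS14] need about $\sqrt m$ iterations per digit, each reading all the constraints; see also [LSZ+20]. Lee, Song and Zhang [LSZ19] need about $\sqrt N$ iterations per digit when barriers for the $K_j$ are available. Far fewer rounds suffice for certain separable [HS90] and submodular [AKM+21] problems. The lower bounds for parallel convex optimization [Nem94, BJL+19] hide dense vectors in a space of high dimension. They do not apply to (1), where each unknown constraint lies in a known $k$-dimensional subspace.

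Our main result determines the exponent up to a constant factor in its distance from $1/2$. Fix $k$ and $\theta\ge1$, and allow $N^\theta$ queries per round. Let $\mathcal R(N)$ be the least number of rounds in which every instance with conditioning $\rho=N$ (Assumption 1 below) can be solved to accuracy $1/N$ with probability at least $1/2$. For $k>4\theta$, Theorems 3.3 and 4.4 give

$$N^{\frac12-\frac{2\theta+1}{k+2}-o(1)}\ \le\ \mathcal R(N)\ \le\ N^{\frac12-\frac{2\theta-1}{8k+2}+o(1)}. \tag{2}$$

With $N$ queries per round, the hope expressed above therefore fails for every $k\ge5$. It is correct for $k=2$ (Theorem 3.4). These results concern access to the constraints, not running time. The lower bound is for the class (1), not for Chebyshev approximation in particular.

Several ingredients are borrowed. The algorithm uses the universal barrier [NN94], path following over a convex set as in [TKC14], blockwise error control in the spirit of [LSZ19], and lazy updating, which goes back to [Kar84]. The lower bound uses pointer chasing [NW93], the polynomial set systems of Kautz and Singleton [KS64], and the truncation argument of [Nem94, BJL+19].

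We write $\|\cdot\|$ for the Euclidean norm and $B$ for its unit ball. The polar of $K$ is $K^\circ$, and $\operatorname{osc}(c):=\max_{y,y'\in Y}c^{\mathrm T}(y-y')$. Constants in $\mathcal O(\cdot)$ depend only on $k$, and in section 4 also on the exponents $\theta$ and $\gamma$. For a convex body $K\subset\mathbb R^k$, let $g(z)$ and $H(z)$ be the gradient and Hessian of its universal barrier $\log\operatorname{vol}(K-z)^\circ$. Put $\|h\|_z:=(h^{\mathrm T}H(z)h)^{1/2}$, with dual norm $\|\cdot\|_z^*$ and unit ball $B_z$.

The universal barrier is $k$-self-concordant [LY21]. The following are standard consequences [Nes04, Ch. 4].

**Lemma 1.1.** *For interior points $z,z'$ of $K$:*

*(i)* $\|g(z)\|_z^*\le\sqrt k$.

*(ii)* $B_z\subseteq(K-z)\cap(z-K)\subseteq3kB_z$.

*(iii) If $s:=\|h\|_z<1$, then $(1-s)\|\cdot\|_z\le\|\cdot\|_{z+h}\le(1-s)^{-1}\|\cdot\|_z$ and*
$$\|g(z+h)-g(z)-H(z)h\|_z^*\le s^2/(1-s).$$

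*(iv)* $(g(z')-g(z))^{\mathrm T}(z'-z)\ge\|z'-z\|_z-1$.

Section 2 defines the model and the algorithm. Section 3 proves the upper bounds and section 4 the lower bound. Section 5 lists what remains open.

## 2 A Constraint-Reduced Path-Following Algorithm

### 2.1 Access to the constraints

A method is given $b$, $Y$, the $A_j$, a point $y^0\in Y$, and numbers $\rho\ge1$ and $\varepsilon\in(0,1)$. Write $z_j^0:=A_j^{\mathrm T}y^0$.

**Assumption 1.** *We have $\operatorname{osc}(b)\le1$. For every $j$, $z_j^0+B\subseteq K_j$, and both $K_j$ and $A_j^{\mathrm T}Y$ lie in $z_j^0+\rho B$.*

The method must return an *$\varepsilon$-solution*, that is, a feasible point of (1) whose value is within $\varepsilon$ of the optimum.

**Definition 2.1.** *A query to family $j$ asks for one of the following.*

*(Q1) The $q$ constraints of smallest slack at a chosen point of $\mathbb R^k$, with ties broken by position in the list. This counts as $q$ queries.*

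*(Q2) The constraint in a chosen position of the list.*

*(Q3) The least-norm minimizer over $K_j$ of a chosen convex function $\mathbb R^k\to\mathbb R$.*

*A round consists of at most $Q$ queries, distributed freely among the families and chosen using only the answers from earlier rounds. Computation between rounds is unrestricted.*

Type (Q1) models the selection of most active constraints and of local minimizers of the slack. Type (Q2) models grids and random samples. Type (Q3) models pricing, projection and proximal subproblems. The lower bound allows all three types. Our algorithms use only (Q1) with $q=1$, which in particular tests membership in $K_j$.

### 2.2 Local models of a family

Set $\beta:=1/(100k)$. We call $(\tilde g,\tilde H)$ *accurate at $z$* if

$$\|\tilde g-g(z)\|_z^*\le\beta/4,\qquad(1-\beta/4)H(z)\preceq\tilde H\preceq(1+\beta/4)H(z).$$

**Lemma 2.2.** *If $\|x-g(z)\|_z^*\le1/(k+2)$, then $x/(k+1)\in(K-z)^\circ$.*

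*Proof.* Choose coordinates in which $z=0$ and $H(z)=I$. Differentiating
$$\operatorname{vol}(K-u)^\circ=\int_{K^\circ}(1-\xi^{\mathrm T}u)^{-k-1}d\xi$$
at $u=0$ gives, for $\xi$ uniform on $K^\circ$,

$$g=(k+1)\,\mathbb E\xi,\qquad H+gg^{\mathrm T}=(k+1)(k+2)\,\mathbb E\xi\xi^{\mathrm T}. \tag{3}$$

Since $0\in K^\circ$, the second identity shows that $K^\circ$ has width at least $1/(k+2)$ in every direction. The distance from the centroid of a convex body to a supporting hyperplane is at least $1/(k+1)$ times the corresponding width. So $K^\circ$ contains the ball of radius $1/((k+1)(k+2))$ about $g/(k+1)$. □

**Lemma 2.3.** *Let $\bar z$ be interior to $K$ and let $R\ge1$. Suppose a Euclidean norm within a constant factor of $\|\cdot\|_{\bar z}$ is known. Then $\mathcal O(R^{2k})$ simultaneous membership queries suffice to compute an accurate pair at every interior $z$ satisfying*

$$\|z-\bar z\|_{\bar z}\le R,\qquad R^{-1}B_{\bar z}\subseteq B_z\subseteq RB_{\bar z}. \tag{4}$$

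*Proof.* Let $\Lambda\ge2$ be a constant to be chosen, and let $C$ be a constant that is large in terms of $\Lambda$. In the known norm, query a $1/(CR)$-net of the ball of radius $CR$ about $\bar z$. Let $P\subseteq K$ be the convex hull of the net points that lie in $K$.

Fix $z$ satisfying (4), and take coordinates with $z=0$ and $H(z)=I$. By (4), the net is $1/(4\Lambda)$-dense in $(\Lambda+1)B$. If $u\in K\cap\Lambda B$, the ball of radius $1/\Lambda$ about $(1-1/\Lambda)u$ lies in $K$. Its center is in the convex hull of the net points it contains. Hence $P\supseteq(1-1/\Lambda)(K\cap\Lambda B)$. Taking polars and using $K^\circ\subseteq B$, we get
$$K^\circ\subseteq P^\circ\subseteq K^\circ+(4/\Lambda)B.$$

By Lemma 2.2, $K^\circ$ contains a ball of constant radius. The first two moments of the uniform distributions on $P^\circ$ and $K^\circ$ therefore differ by $\mathcal O(1/\Lambda)$. By (3), the derivatives of the universal barrier of $P$ are accurate once $\Lambda$ is large enough. □

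We call $P$ a *model of radius $R$ anchored at $\bar z$*. The next lemma supplies the norm needed for the first model.

**Lemma 2.4.** *Under Assumption 1, a Euclidean norm within a constant factor of $\|\cdot\|_{z_j^0}$ can be found with $\mathcal O(\log2\rho)$ membership queries to $K_j$.*

*Proof.* Let $S:=(K_j-z_j^0)\cap(z_j^0-K_j)$. Maintain a basis of vectors in $S$, initially the standard one. In the coordinates of this basis, test all points of $\frac1{2k}\mathbb Z^k\cap[-5,5]^k$ for membership in $S$. If some member has a coordinate of magnitude at least 2, exchange it for the corresponding basis vector. This at least doubles the absolute determinant, so it happens $\mathcal O(\log2\rho)$ times.

At termination, $S\subseteq[-8,8]^k$. Otherwise $S$ contains a point $u$ with $\|u\|_\infty=8$. It then contains the cube of side $1/k$ centered at $u/2$, which provides another exchange. Since $S$ also contains the basis vectors and their negatives, Lemma 1.1(ii) completes the proof. □

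### 2.3 A short step with inexact derivatives

Constant errors in $N$ gradients have total norm of order $\sqrt N$, which is too large for the usual Newton step. We therefore keep a running estimate $x_j$ of each gradient. It is corrected only in proportion to the distance that its family has just moved. Write $z_j:=A_j^{\mathrm T}y$, and let $g_j$ be the barrier gradient for $K_j$.

**Iteration rPF.**

*Parameter.* $\eta:=\beta/(20\sqrt{kN})$.

*Data.* A state $(y,c,x,\lambda)$ with $c\in\mathbb R^m$, $x_j\in\mathbb R^k$ and $\lambda\in\mathbb R_+^N$; pairs $(\tilde g_j,\tilde H_j)$ accurate at $z_j$; and a new objective $c^+$. Either $c^+=(1\pm\eta)c$ (a *rescaling*), or $\operatorname{osc}(c),\operatorname{osc}(c^+)\le\beta^2/400$ (a *switch*).

*Step 1.* Set $\hat x_j:=(1-\lambda_j)x_j+\lambda_j\tilde g_j$.

*Step 2.* Let $y^+$ maximize, over $y'\in Y$,
$$\Big(c^+-\sum_jA_j\hat x_j\Big)^{\mathrm T}y'-\frac12\sum_j(y'-y)^{\mathrm T}A_j\tilde H_jA_j^{\mathrm T}(y'-y).$$

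*Step 3.* With $h_j:=A_j^{\mathrm T}(y^+-y)$, set
$$x_j^+:=\hat x_j+\tilde H_jh_j,\qquad\lambda_j^+:=5(h_j^{\mathrm T}\tilde H_jh_j)^{1/2}.\qquad\square$$

## 3 Upper Bounds

### 3.1 Families of any fixed dimension

Call a state *regular* if every $z_j$ is interior to $K_j$ and

- (a) $y$ maximizes $(c-\sum_jA_jx_j)^{\mathrm T}y'$ over $y'\in Y$;
- (b) $\|x_j-g_j(z_j)\|_{z_j}^*\le\beta(1+\frac34\lambda_j)$ for all $j$;
- (c) $\|\lambda\|\le\beta$.

In a regular state, (a) and Lemma 2.2 give, for every feasible $y'$,

$$c^{\mathrm T}(y'-y)\le\sum_jx_j^{\mathrm T}(A_j^{\mathrm T}y'-z_j)\le(k+1)N. \tag{5}$$

If two states satisfy (a) with objectives $c$ and $c'=\omega c$, where $\omega>0$, then combining their optimality conditions gives

$$\sum_j(x_j'-\omega x_j)^{\mathrm T}(z_j'-z_j)\le0. \tag{6}$$

**Lemma 3.1.** *Iteration rPF maps regular states to regular states.*

*Proof.* Property (a) for the new state is the optimality condition of Step 2.

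In the dual norm of either $H_j(z_j)$ or $\tilde H_j$, the vector $x_j$ has norm at most $2\sqrt k$, and $\hat x_j-x_j$ has norm at most $2\beta\lambda_j$. Let $\nu:=(\sum_jh_j^{\mathrm T}\tilde H_jh_j)^{1/2}$. For a rescaling, (6) and the Cauchy–Schwarz inequality give
$$\nu\le2\eta\sqrt{kN}+2\beta\|\lambda\|\le\beta/5.$$
For a switch, the two optimality conditions give $\sum_j(x_j^+-x_j)^{\mathrm T}h_j\le\beta^2/200$. Hence $\nu^2\le2\beta^2\nu+\beta^2/200$, and again $\nu\le\beta/5$. This proves (c).

It follows that $s:=\|h_j\|_{z_j}\le\beta/4$, so $z_j^+$ is interior. Also $\lambda_j^+\ge4s$. By (b),
$$\|\hat x_j-g_j(z_j)\|_{z_j}^*\le(1-\lambda_j)\beta(1+\tfrac34\lambda_j)+\lambda_j\beta/4\le\beta.$$
Lemma 1.1(iii) now yields
$$\|x_j^+-g_j(z_j^+)\|_{z_j^+}^*\le\frac{\beta+\beta s/4+s^2/(1-s)}{1-s}\le\beta\,\frac{1+s}{1-s}\le\beta(1+3s),$$
which proves (b). □

Lemma 1.1(iii) alone would allow a local norm to change exponentially in the number of iterations. The next lemma shows that the change is only quadratic, so that one model can serve for many iterations.

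**Lemma 3.2.** *Let $1\le\tau\le\sqrt N$. Suppose at most $\tau$ rescalings lead from a regular state with images $z_j$ to one with images $z_j'$. Then, for some $R=\mathcal O(\tau^2)$ and all $j$,*
$$\|z_j'-z_j\|_{z_j}\le R,\qquad R^{-1}B_{z_j}\subseteq B_{z_j'}\subseteq RB_{z_j}.$$

*Proof.* The objective is multiplied by some $\omega$ with $|\omega-1|\le2\tau\eta$. Let $T_j$ be the $j$th term of (6). Let $R_j$ be the larger of the two local norms of $z_j'-z_j$, at $z_j$ and at $z_j'$. By Lemma 1.1(iv) and (b),

$$T_j\ge R_j-1-(3\beta+2\sqrt k\,|\omega-1|)R_j\ge R_j/2-1. \tag{7}$$

Let $l_j$ be the sum of the values of $\lambda_j$ over all the states involved. By (c), $\|l\|\le(\tau+1)\beta\le\tau$.

Suppose $l_j\le1$. By Lemma 1.1(iii), the local norms of family $j$ then stay within a constant factor of one another. So $R_j=\mathcal O(l_j)$ and, by Steps 1 and 3, $\|x_j'-x_j\|_{z_j}^*=\mathcal O(l_j)$. Consequently $|T_j|=\mathcal O(l_j^2+l_j\tau/\sqrt N)$, and these quantities sum to $\mathcal O(\tau^2)$.

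At most $\tau^2$ indices have $l_j>1$, and each has $T_j\ge-1$. Thus (6) and (7) give $R_j\le R_0=\mathcal O(\tau^2)$ for every $j$.

Finally, $K_j$ contains both $z_j+B_{z_j}$ and $z_j'+(z_j'-z_j)/R_0$. By convexity it contains $z_j'+B_{z_j}/(R_0+1)$. Lemma 1.1(ii) gives $B_{z_j}\subseteq3k(R_0+1)B_{z_j'}$. The reverse inclusion follows by exchanging the two points. □

**Theorem 3.3.** *Fix $k$, suppose Assumption 1 holds, and let $Q\ge N$ and $L:=\log(2N\rho/\varepsilon)$. A deterministic method using only membership queries finds an $\varepsilon$-solution in*
$$\mathcal O\Big(L+L\sqrt N\,\big(\sqrt N/Q\big)^{1/(4k+1)}\Big)$$
*rounds. For $Q=N$ this is $\mathcal O(N^{1/2-1/(8k+2)}L)$.*

*Proof.* First suppose that accurate pairs are available. Start with $y=y^0$, $x_j=\tilde g_j$, $\lambda=0$ and $c=\sum_jA_j\tilde g_j$. This state is regular. By Assumption 1 and Lemma 1.1(i)–(ii), $\operatorname{osc}(c)=\mathcal O(N\rho)$.

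Rescale downward until $\operatorname{osc}(c)\le\beta^2/400$. Switch to $c=(\beta^2/400)b$, and rescale upward until $c=tb$ with $t\ge(k+1)N/\varepsilon$. By Lemma 3.1 and (5), the result is an $\varepsilon$-solution. The number of iterations is $\mathcal O(\sqrt NL)$.

It remains to supply the accurate pairs. Set
$$\tau:=\big\lfloor\min\{\sqrt N,\ (Q/\sqrt N)^{1/(4k+1)}\}\big\rfloor.$$
Group the rescalings into $\mathcal O(\sqrt NL/\tau)$ batches of at most $\tau$ each, and let the switch form its own batch. For each family, keep a model of radius $C\tau^2$, where $C$ is a large constant. The first models are anchored at $z_j^0$. Lemma 2.4 provides their norms in $\mathcal O(L)$ rounds.

At the start of a batch, rebuild the model of family $j$ at the current point if the values of $\lambda_j$ produced since it was last built sum to more than 1. Each family then begins the batch at bounded local distance from its anchor, and the two local norms are within a constant factor. By induction on the iterations, Lemma 3.2 (or Lemma 1.1(iii), for the switch) shows that (4) holds throughout the batch, including at its final point. So the models provide accurate pairs, as well as the norms needed for rebuilding.

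Each iteration has $\sum_j\lambda_j\le\beta\sqrt N$. Hence $\mathcal O(NL)$ models are built in total, each using $\mathcal O(\tau^{4k})$ queries. The queries preceding a batch do not depend on one another's answers. The number of rounds is therefore
$$\mathcal O\big(L+\sqrt NL/\tau+NL\tau^{4k}/Q\big)=\mathcal O(\sqrt NL/\tau).\qquad\square$$

**Remark 3.1.** The method still solves $\mathcal O(\sqrt NL)$ quadratic programs. The saving is in how often it must consult the families.

### 3.2 Planar families

**Theorem 3.4.** *Let $k=2$ and suppose Assumption 1 holds. An $\varepsilon$-solution can be found deterministically in $\mathcal O(\log^3(2\rho/\varepsilon))$ rounds, with one query per family in each round.*

*Proof.* Let $\delta:=\varepsilon/8$ and $L_0:=\log(2\rho/\varepsilon)$. Given a feasible $y$, set $\bar y:=(1-\delta)y+\delta y^0$. Fix $j$ and put $K:=K_j-A_j^{\mathrm T}\bar y$, so that $\delta B\subseteq K\subseteq2\rho B$.

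Consider the $\mathcal O(L_0)$ lines on which one coordinate equals $\pm2^n$, where $\delta/8\le2^n\le2\rho$. Each meets $K$ in a possibly empty segment. A violated constraint indicates on which side of a query point this segment lies. So bisection finds, with $\mathcal O(L_0)$ queries, a subsegment containing all its points at distance at least $\delta/2$ from both ends. Let $P_j\subseteq K$ be the convex hull of these subsegments and the square $[-\delta/2,\delta/2]^2$.

We claim that $K/4\subseteq P_j$. If $u\in K$ is outside the square, some multiple $tu$ with $1/4<t\le1/2$ lies on one of the lines. Since $tu+(\delta/2)B\subseteq K$, we have $tu\in P_j$, and hence $u/4\in P_j$.

Now maximize $b^{\mathrm T}y'$ over $Y$ subject to $A_j^{\mathrm T}(y'-\bar y)\in P_j$ for all $j$. The solution is feasible for (1). If $y^*$ is optimal for (1), then $\bar y+(y^*-\bar y)/4$ is admissible in this subproblem. So an optimality gap $G$ is replaced by at most $\frac34(G+\delta)$. Repeating $\mathcal O(L_0)$ times from $y^0$ proves the claim. □

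## 4 A Lower Bound for All Selection Rules

The hard instance hides a sequence of states $s_0,\dots,s_T$. The constraints that reveal $s_{t+1}$ are unlikely to be found without knowing $s_t$, and every $\varepsilon$-solution determines $s_T$.

The difficulty is that a feasible point can mix the correct state with wrong ones. Mass on wrong states loosens the hidden constraints, which lets more mass go wrong. To prevent exponential growth of this error, we route most of the wrong mass to other copies of the constraints. Each level of the construction multiplies the length by $r$ and the size by $r^2$, but multiplies the relative error growth only by a constant.

### 4.1 The construction

Fix $k$, $\theta\ge1$ and $0<\gamma<(k-4\theta)/(2k+4)$, and let $Q:=N^\theta$. Choose an integer $d\ge1$ with
$$2\gamma+6\gamma/d+4(\theta+\gamma)/k<1.$$
Throughout, $N$ is sufficiently large. Choose primes $r$ and $p$, and define $T$, $D$ and $\Delta$, by
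$$N^{\gamma/d}\le r\le2N^{\gamma/d},\quad T:=r^d,\quad D:=\lceil(QT)^{1/k}\rceil,\quad r^2D^2\le p\le2r^2D^2,\quad\Delta:=kD^2.$$

*States.* A state is a triple $s=(l,\xi,a)$ in
$$\mathcal S:=\mathbb F_r\times\mathbb F_p\times\{0,\dots,D-1\}^{k-2}.$$
We call $l$ its *label* and $a=a_s$ its *address*. Give the states distinct binary names of length $\mu:=\lceil\log_2|\mathcal S|\rceil=\mathcal O(\log N)$. The choice of $d$ ensures that

$$T^2r^2p^2\mu=o(N). \tag{8}$$

Let $\ell$ be a constant integer with $r^\ell\ge|\mathcal S|$. Associate with $s$ two polynomials of degree at most $\ell$:

- $\pi_s$, over $\mathbb F_r$, has constant term $l$, and its other coefficients encode $(\xi,a)$ injectively.
- $\kappa_s$, over $\mathbb F_p$, has constant term $\xi$, and its other coefficients encode $(l,a)$ injectively.

For either kind, the polynomials of distinct states agree at no more than $\ell$ points.

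For $X\in\mathbb R_+^{\mathcal S}$, let $|X|$ be the sum of its entries and let $\operatorname{err}(X,s):=|X|-X(s)$. Let $X^{[c]}$ be its restriction to the states with label $c$. Define its *sketch* by
$$(\operatorname{sk}X)_{ic}:=\sum_{s:\,\kappa_s(i)=c}X(s),\qquad i,c\in\mathbb F_p.$$
The entries of the sketch with $c\ne\kappa_s(i)$ sum to between $(p-\ell)\operatorname{err}(X,s)$ and $p\operatorname{err}(X,s)$. Therefore

$$\operatorname{sk}X=\operatorname{sk}X'\ \Longrightarrow\ |X|=|X'|\ \text{ and }\ \operatorname{err}(X',s)\le\frac{\operatorname{err}(X,s)}{1-\ell/p}. \tag{9}$$

*Modules.* The variables are attached to a tree of modules. The root has height $d$ and start time 0. A module $G$ of height $h\ge1$ and start time $t$ has $r^2$ children $G_{ic}$, where $i,c\in\{0,\dots,r-1\}=\mathbb F_r$. The child $G_{ic}$ has height $h-1$ and start time $t+ir^{h-1}$. There are $T^2$ leaves.

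The vector $y$ consists of a scalar $\sigma$, two $p\times p$ arrays $u_G,v_G$ for each module, and vectors $z_{G,n,e,i,c}\in\mathbb R^k$ for each leaf. Here $1\le n\le\mu$, $e\in\{0,1\}$ and $i,c\in\mathbb F_p$.

*The known polytope.* Fix a state $s_0$, with indicator vector $\mathbf 1_{s_0}$. The set $Y$ is defined by $0\le\sigma\le4\Delta$, by $u_{\rm root}=\operatorname{sk}\mathbf 1_{s_0}$, and by one condition per module.

For an inner module $G$, there must exist $X_0,\dots,X_r$ and $V_{ic}$ in $\mathbb R_+^{\mathcal S}$ such that, for all $i,c\in\mathbb F_r$,

$$\begin{gathered}u_G=\operatorname{sk}X_0,\qquad v_G=\operatorname{sk}X_r,\qquad u_{G_{ic}}=\operatorname{sk}X_i^{[c]},\qquad v_{G_{ic}}=\operatorname{sk}V_{ic},\\X_{i+1}=\sum_cV_{ic},\qquad|X_i^{[c]}|=\sum_{s:\,\pi_s(i)=c}X_0(s).\end{gathered}\tag{10}$$

For a leaf $G$, there must exist $W\in\mathbb R_+^{\mathcal S\times\mathcal S}$, with row sums $X$ and column sums $X'$, such that $u_G=\operatorname{sk}X$, $v_G=\operatorname{sk}X'$ and

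$$z_{G,n,e,i,c}=\sum_{s:\,\kappa_s(i)=c}W^{n,e}(s)\,(1,a_s,\|a_s\|^2)+(0,0,\sigma). \tag{11}$$

Here $W^{n,e}(s)$ is the sum of $W(s,s')$ over the states $s'$ whose $n$th bit is $e$.

Each condition describes a projection of a polyhedron. By induction on height, the entries of $u_G$ and $v_G$ have the same sum. Starting from the root, all the vectors above then have mass at most 1. So $Y$ is a polytope. The objective is $b^{\mathrm T}y:=-\sigma/(4\Delta)$.

*The families.* There is one family for each vector $z_{G,n,e,i,c}$. Write $z=(w,x,\zeta)\in\mathbb R\times\mathbb R^{k-2}\times\mathbb R$, and for each address $a$ put
$$f_a(z):=\zeta-2a^{\mathrm T}x+\|a\|^2w.$$
The *base list* consists of the bounds $\|z\|_\infty\le6\Delta$ and two copies of each inequality $f_a(z)\ge0$. To *mark* a family at address $a$ is to replace the second copy by $f_a(z)-w\ge0$.

*The hidden sequence.* For $1\le t\le T$, let $i$ be the lowest nonzero base-$r$ digit of $t$. Let $t'$ be obtained by setting that digit to zero. Give $s_t$ the label $\pi_{s_{t'}}(i)$, and draw its other two components uniformly and independently.

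Call the root *true*. If $G$ is true with start time $t$, call its children $G_{i,\pi_{s_t}(i)}$ true. There is one true leaf for each time $t<T$. For a true module of height $h\ge1$ and start time $t$,

$$s_{t+ir^{h-1}}\text{ has label }\pi_{s_t}(i),\qquad0\le i<r. \tag{12}$$

For $i=0$ this holds because a state's label is the constant term of its polynomial $\pi$.

In the true leaf $G$ of time $t$, mark at address $a_{s_t}$ every family $(G,n,e,i,c)$ for which $c=\kappa_{s_t}(i)$ and $e$ is *not* the $n$th bit of $s_{t+1}$. All other families keep the base list.

By (8), there are fewer than $N$ variables and fewer than $N$ families. Add families with $A_j=0$ and $K_j=[-1,1]^k$ to bring the number of families to $N$.

### 4.2 Analysis

**Lemma 4.1.** *The optimal value is 0. Assumption 1 holds with $\rho=N$ and a point $y^0$ that does not depend on the hidden sequence.*

*Proof.* In true inner modules take $X_i:=\mathbf 1_{s_{t+ir^{h-1}}}$, with $V_{ic}:=X_{i+1}$ for the true child. In the true leaf of time $t$ take $W:=\mathbf 1_{(s_t,s_{t+1})}$. Set all other auxiliary vectors to zero. By (12), this defines a point of $Y$ for each $\sigma\in[0,4\Delta]$.

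Every point of $Y$ satisfies $f_a(z)\ge\sigma$, $0\le w\le1$ and $\|z\|_\infty\le5\Delta$. At the point just constructed, each marked family has $z=(0,0,\sigma)$. So this point is feasible for $\sigma=0$.

For $y^0$, use the same construction with an arbitrary fixed sequence and $\sigma=4\Delta$. Each constraint involving some $f_a$ then has slack at least $4\Delta-1$ and a normal of length at most $3\Delta$. Each bound has slack at least $\Delta$. Hence $z_j^0+B\subseteq K_j$. The remaining conditions follow from $\Delta=\mathcal O(\sqrt N)$, a consequence of (8). □

Put $\alpha:=\mu\Delta\ell/p=\mathcal O(r^{-2}\log N)$, and
$$\alpha_h:=3\alpha(5\ell)^h,\qquad\delta_h:=2\mu\sigma(4r)^h.$$
For large $N$ we have $r\alpha_d\le1$, $3\ell\alpha_d\le1$ and $(1-\ell/p)^{-2}\le1+\alpha$.

**Lemma 4.2.** *Let $y$ be feasible, and let $G$ be a true module of height $h$ and start time $t$. If $U,V\ge0$ have sketches $u_G,v_G$, then*
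$$\operatorname{err}(V,s_{t+r^h})\le(1+\alpha_h)\operatorname{err}(U,s_t)+\delta_h.$$

*Proof.* We use induction on $h$. Let $G$ be a leaf, with $W,X,X'$ as in (11). Fix $n$, and let $e$ differ from the $n$th bit of $s_{t+1}$. For each $i$, the marked constraint reads
$$\sum_{s:\,\kappa_s(i)=\kappa_{s_t}(i)}W^{n,e}(s)\big(\|a_s-a_{s_t}\|^2-1\big)+\sigma\ge0.$$
The coefficient of $s_t$ is $-1$. Every other state has coefficient at most $\Delta$ and occurs for at most $\ell$ values of $i$. Averaging over $i$ gives
$$W^{n,e}(s_t)\le(\Delta\ell/p)\operatorname{err}(X,s_t)+\sigma.$$
Every state other than $s_{t+1}$ differs from it in some bit. Summing over $n$, we obtain
$$\operatorname{err}(X',s_{t+1})\le(1+\alpha)\operatorname{err}(X,s_t)+\mu\sigma.$$
Applying (9) at both ends proves the case $h=0$.

Now let $h\ge1$, with $X_i$ and $V_{ic}$ as in (10). Write
$$s^i:=s_{t+ir^{h-1}},\qquad m_i:=X_i(s^i),\qquad E:=\operatorname{err}(X_0,s^0).$$
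For $i<r$, the true child is $G_{ic}$ with $c=\pi_{s^0}(i)$. By (12), its input $X_i^{[c]}$ has mass $m_i$ on $s^i$. By (10), this input has total mass $m_0+e_i$, where
$$e_i:=\sum_{s\ne s^0:\ \pi_s(i)=\pi_{s^0}(i)}X_0(s).$$
Each wrong state contributes to at most $\ell$ of these sums, so

$$\sum_{i<r}e_i\le\ell E. \tag{13}$$

The output $V_{ic}$ also has mass $m_0+e_i$. The induction hypothesis therefore gives
$$m_{i+1}\ge V_{ic}(s^{i+1})\ge m_i-\alpha_{h-1}(m_0+e_i-m_i)-\delta_{h-1},$$
that is,
$$m_0-m_{i+1}\le(1+\alpha_{h-1})(m_0-m_i)+\alpha_{h-1}e_i+\delta_{h-1}.$$
Since $(1+\alpha_{h-1})^r\le3$ and $|X_r|=|X_0|$, inequality (13) yields
$$\operatorname{err}(X_r,s^r)=E+m_0-m_r\le(1+3\ell\alpha_{h-1})E+3r\delta_{h-1}.$$
Apply (9) at both ends again. The claim follows from $(1+\alpha)(1+3\ell\alpha_{h-1})\le1+5\ell\alpha_{h-1}$ and $3/(1-\ell/p)\le4$. □

**Lemma 4.3.** *Fix a query that counts as $q$ queries. There are at most $3^kq$ addresses at which marking the base list changes its answer.*

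*Proof.* For (Q2) there is at most one such address. For the other two types, note that if $w>0$ then
$$f_a(z)=w\|a-x/w\|^2+\text{a term independent of }a.$$
This is a sum of convex functions of the coordinates of $a$, each with second difference $2w$. Fix a minimizing address $a^0$. At most $3^{k-2}$ addresses have $\|a-a^0\|_\infty\le1$. For any other address, moving one suitable coordinate a unit toward $a^0$ decreases $f_a(z)$ by at least $2w$.

Consider (Q1) at $z$. If $w\le0$, marking does not decrease the slack of the replaced constraint. The answer changes only if that constraint was returned, which leaves at most $q$ addresses. If $w>0$, let $v$ be the $q$th smallest slack in the base list. The answer changes only if $f_a(z)\le v+w$. Such an address is either one of the $3^{k-2}$ near $a^0$, or is adjacent to one of the fewer than $q$ addresses $a'$ with $f_{a'}(z)<v$. The total is at most $3^{k-2}+2kq\le3^kq$.

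For (Q3), let $z$ be the answer for the base list. It remains the answer unless it violates the new constraint. In that case $0\le f_{a^0}(z)\le f_a(z)<w$, which forces $\|a-a^0\|_\infty\le1$. □

**Theorem 4.4.** *Fix $k$, $\theta\ge1$ and $\gamma$ with*
$$0<\gamma<\frac12-\frac{2\theta+1}{k+2}.$$
*For all large $N$ there is a distribution on instances of (1), satisfying Assumption 1 with $\rho=N$, with the following property. Every randomized method that makes fewer than $N^\gamma$ rounds, each of at most $N^\theta$ queries of types (Q1)–(Q3), returns a $(1/N)$-solution with probability $o(1)$.*

*The instances have at most $N$ variables. The constraints defining $Y$ fall into at most $N$ groups, each involving at most $N^{1-2\gamma}$ variables.*

*Proof.* We use the distribution constructed above. The size claims follow from (8), since there are at most $2T^2$ modules and each condition involves $\mathcal O((r^2+\mu)p^2)$ variables. Fixing the random choices of the method, we may assume it is deterministic and uses $T-1$ rounds.

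A $(1/N)$-solution has $\sigma\le4\Delta/N$, so $\delta_d=\mathcal O(\mu T\Delta/N)=o(1)$ by (8). By Lemma 4.2 at the root, every nonnegative vector with sketch $v_{\rm root}$ has more than half its mass on $s_T$. A given output can thus be correct for at most one value of $s_T$.

Consider a modified run in which round $\nu$ is answered using only the marks in leaves of time less than $\nu$. These marks are determined by $s_0,\dots,s_\nu$. Hence the queries of round $\nu$ are determined by $s_0,\dots,s_{\nu-1}$, and the final output by $s_0,\dots,s_{T-1}$. This output is correct with probability at most $1/(pD^{k-2})$.

It remains to compare the modified run with the real one. Take a query of round $\nu$ in the modified run, counting as $q$ queries and addressed to a family $(G,n,e,i,c)$ of time $t\ge\nu$. Its real answer differs from its modified answer only if $\kappa_{s_t}(i)=c$ and $a_{s_t}$ is one of the addresses in Lemma 4.3.

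Condition on $s_0,\dots,s_{t-1}$. This fixes the query and the label of $s_t$. The pair $(\kappa_{s_t}(i),a_{s_t})$ is still uniformly distributed, because the constant term of $\kappa_{s_t}$ is uniform and independent of the address. So the two answers differ with probability at most
$$\frac{3^kq}{pD^{k-2}}\le\frac{3^kq}{r^2QT}.$$
The counts $q$ sum to at most $QT$. The two runs therefore coincide except with probability $3^k/r^2=o(1)$. Since $T\ge N^\gamma$, the theorem follows. □

**Remark 4.1.** The lower bound does not rely on dense constraints in $Y$. Fix any $\theta\ge1$ and $\delta\in(0,1/2)$, and take $k$ large. Theorem 4.4 then gives programs with at most $N$ variables that require $N^{1/2-\delta}$ rounds, although all their constraints fall into $\mathcal O(N)$ groups involving at most $N^{2\delta}$ variables each.

## 5 Conclusions

We have bounded the number of rounds needed when the unknown constraints of a linear program form $N$ families of fixed dimension $k$, under the conditioning and accuracy stated in (2). With $N$ queries per round, planar families need only polylogarithmically many rounds. From dimension five on, a power of $N$ is necessary, and its exponent is $\frac12-\Theta(1/k)$. Thus low dimension of the families alone cannot give a nearly size-independent guarantee for local selection rules like the one in [WNTO10]. Such a guarantee must use further structure.

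The exact exponent is not determined here. For $k=3$ and $k=4$ we have only the upper bound, and do not know whether polylogarithmically many rounds suffice. We have not tested the algorithms numerically.
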